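# Private Stochastic Convex Optimization with Sparse Minimizers: Optimal Rates in $\ell_1$ and $\ell_p$ Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** For non-smooth convex losses over the $\ell_1$-ball in $\mathbb R^d$, Asi, Feldman, Koren and Talwar showed that $(\varepsilon,\delta)$-differential privacy costs about $\sqrt d/(n\varepsilon)$ in excess population loss. We determine how far this rate improves when the population loss has a $k$-sparse minimizer. Known sparse problems suggest that $\sqrt d$ should become $\sqrt k\log d$. We show that it does not. For $k\le d^{0.49}$ the optimal excess loss is $\Theta(\sqrt{\log (d)/n}+k\log (d)/(n\varepsilon))$, the same as under pure privacy. For $k\ge\sqrt d$, the lower bound $\sqrt d/(n\varepsilon)$ persists. We also find the optimal rate, up to logarithmic factors, for every $\ell_p$ geometry with $1\le p\le2$. In high dimension and with many samples, the cost of privacy is linear in $k$ for every $p<2$, and proportional to $\sqrt k$ at $p=2$. The lower bounds allow arbitrary dense outputs. They use an expander to trace the output separately at each scale of its coordinates.

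## 1 Introduction

An $\ell_1$ constraint is usually imposed because the solution is believed to be sparse. This paper asks how much a private learner gains when that belief is correct.

In differentially private stochastic convex optimization (DP-SCO), an algorithm receives $n$ independent samples from a distribution $P$. It must privately find a point of a convex set $\mathcal X\subset\mathbb R^d$ with small population loss $F(x)=\mathbb E_{z\sim P}f(x;z)$. Over the $\ell_1$-ball, the optimal excess loss without privacy is $\sqrt{\log(d)/n}$. Asi et al. [AFKT21] proved that privacy adds $\sqrt d/(n\varepsilon)$, up to logarithmic factors, and that smoothness reduces this term to $(\log(d)/n\varepsilon)^{2/3}$. The term $\sqrt d/(n\varepsilon)$ is also optimal over $\ell_p$-balls with $1<p\le2$ [BST14, BGN21]. Gopi et al. [GLLST23] later sharpened the logarithmic factors.

The non-smooth lower bound of [AFKT21] has a minimizer whose $d$ coordinates all have the same magnitude. If the minimizer is promised to be $k$-sparse, that argument gives only about $\sqrt k/(n\varepsilon)$. There is good reason to expect this smaller rate. It is correct when the support is known. Moreover, selecting the top $k$ of $d$ coordinates takes $\Theta(\sqrt k\log d)$ samples under approximate privacy, against $\Theta(k\log d)$ under pure privacy [SU17]. Optimal algorithms for sparse mean estimation and well-conditioned sparse regression rely on this saving [CWZ21].

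We show that the saving disappears for general convex losses. Let $\mathfrak R$ be the minimax excess population loss of $(\varepsilon,\delta)$-DP algorithms over the unit $\ell_p$-ball, for convex $1$-Lipschitz losses whose population loss has a $k$-sparse minimizer. Throughout, $n,d\ge2$, $1\le k\le d$, $0<\varepsilon\le1$ and $0\le\delta\le1/n^2$.

**Theorem 1 ($\ell_1$ geometry).** *For $p=1$,*
$$\mathfrak R=\Omega\left(\min\left\{1,\ \sqrt{\frac{\log d}{n}}+\frac{k\log(1+\sqrt d/k)}{n\varepsilon}\right\}\right).$$
*If $k\le d^{0.49}$, an $(\varepsilon,0)$-DP algorithm matches this bound up to a constant factor.*

Thus the rate of [AFKT21] is already optimal for $\sqrt d$-sparse minimizers. For $k\le d^{0.49}$, allowing $\delta>0$ gains only a constant factor.

**Theorem 2 ($\ell_p$ geometry).** *Let $1\le p\le2$, $1/q=1-1/p$ and $\delta>0$. Up to powers of $\log d$ and $\log(1/\delta)$, the rate $\mathfrak R$ equals $1/\sqrt n+\Pi$, where*
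$$\Pi=\min\left\{1,\ \frac{k}{n\varepsilon},\ \frac{k^{1/q}d^{1/2-1/q}}{n\varepsilon},\ \Big(\frac{\sqrt k}{n\varepsilon}\Big)^{2/q}\right\}.$$

For $p=2$ we get $\Pi=\min\{1,\sqrt k/(n\varepsilon)\}$, so not knowing the support costs only logarithmic factors. For every $p<2$ we get $\Pi=k/(n\varepsilon)$ once $\min\{\sqrt d,n\varepsilon\}\ge k^{1/(2-p)}$. Section 4 also gives tight rates for approximately sparse minimizers.

Our main contribution is the lower bounds. Standard packing arguments stop at $\log(1/\delta)/(n\varepsilon)$, and fingerprinting the $k$ relevant coordinates gives a square root. One could instead embed a selection problem among $d^{\Omega(k)}$ sparse candidates, since private selection costs the logarithm of their number. The obstacle is convexity. An algorithm can average many good candidates without selecting any of them. We handle this with two ideas.

**Tracing candidates and coordinates together.** Some of our samples reject random candidates, and others reject random coordinates. An accurate output spread over more than $k^2$ coordinates can be traced to samples of the second kind. For a more concentrated output, we take the candidates' supports to form an expander. Its mass then splits into disjoint pieces, each belonging to one candidate, and accuracy forces these candidates to be rarely rejected. This traces the output to samples of the first kind.

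**One test per scale.** For $p>1$, the Lipschitz condition weakens a test that involves $mk$ coordinates by a factor $m^{1/q}$. More samples must therefore carry this test, and each is easier to hide. On the other hand, an output at this scale is spread over about $m$ candidates, which strengthens tracing by a factor $\sqrt m$. Since $q\ge2$, the gain covers the loss. We use independent tests at different scales, so that what is learned at one scale is useless at another.

To our knowledge, the best earlier lower bounds under a sparsity promise are $\tilde\Omega(\sqrt k/(n\varepsilon))$, obtained from [AFKT21, BGN21, SU17]. Bafna and Ullman [BU17] prove a $k\log d$ sample bound for top-$k$ selection, but only for empirical error below the sampling error. The support-recovery bound of Gu and Cai [GC26] reaches the pure-privacy rate when $\delta$ is exponentially small in $k$. Sparse gradients [GGKKM24] and sparse covariance estimation [KPST26] lead to different problems.

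Several of our tools are borrowed. The tracing lemma is a variant of the fingerprinting method [BUV14, DSSUV15], using a steep prior as in [SU17] and the score as in [CWZ20]. Convex losses that penalize a random part of an exponentially large code appear in [Fel16]. The peeling argument for expanders is standard from expander codes [SS96]. The algorithms adapt support selection [KST12] and noisy mirror descent [TTZ14, AFKT21].

## 2 Preliminaries

### 2.1 Stochastic Convex Optimization

Fix $p\in[1,2]$, its conjugate $q\in[2,\infty]$, and $\mathcal X=\{x:\|x\|_p\le1\}$. We identify a sample $z$ with its loss $f(\cdot;z):\mathbb R^d\to\mathbb R$, which is convex and $1$-Lipschitz in $\|\cdot\|_p$. The empirical loss of $S=(z_1,\dots,z_n)$ is $\hat F=\frac1n\sum_if(\cdot;z_i)$. A vector is $k$-sparse if it has at most $k$ nonzero entries. We study
$$\mathfrak R=\inf_{\mathcal A}\sup_P\ \Big(\mathbb E F(\mathcal A(S))-\min_{\mathcal X}F\Big).$$
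Here $\mathcal A$ is $(\varepsilon,\delta)$-DP with outputs in $\mathcal X$, and $P$ is such that $F$ has a $k$-sparse minimizer over $\mathcal X$. We write $y(B)=\sum_{i\in B}y_i$, $a_+=\max\{a,0\}$ and $a_-=(-a)_+$.

**Lemma 1 ([Ber73], [CLY24]).** *If $x^\star$ minimizes $F$ over $\mathcal X$, there are subgradients $g_z\in\partial f(x^\star;z)$ with $\|g_z\|_q\le1$ whose mean $\bar g$ satisfies $\langle\bar g,x-x^\star\rangle\ge0$ for all $x\in\mathcal X$.*

**Lemma 2 (mirror descent, see [Duc18]).** *Let $\mathcal C$ be a closed convex subset of the $\ell_1$-ball of radius $D$. Suppose mirror descent on $\mathcal C$, with a suitable regularizer and step size, is fed vectors with $\mathbb E\|g_t\|_\infty^2\le M^2$. Then for every $x\in\mathcal C$ its iterates satisfy*
$$\mathbb E\,\frac1T\sum_{t\le T}\langle g_t,x_t-x\rangle=O\big(DM\sqrt{\log(d)/T}\big).$$

### 2.2 Differential Privacy

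An algorithm is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(S)\in E]\le e^\varepsilon\Pr[\mathcal A(S')\in E]+\delta$ for every event $E$ and all $S,S'$ differing in one sample. Integrating over level sets gives, for any $\phi$ with values in $[0,B]$,
$$\mathbb E\,\phi(\mathcal A(S))\le e^\varepsilon\,\mathbb E\,\phi(\mathcal A(S'))+\delta B.\tag{1}$$

**Lemma 3 (exponential mechanism [MT07, BST14]).** *Let $V$ be a score that changes by at most $\Delta$ when one sample changes. Sampling proportionally to $e^{-\varepsilon V/(2\Delta)}$ is $(\varepsilon,0)$-DP. On a set of $M$ points, the expected score exceeds the minimum by $O(\Delta\log(M)/\varepsilon)$. If $V$ is convex on a convex body in $\mathbb R^k$, it exceeds the minimum by $O(\Delta k/\varepsilon)$.*

## 3 Algorithms for Sparse Minimizers

We first compete with sparse points on the empirical loss, and then pass to the population loss.

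### 3.1 Private Algorithms for Sparse ERM

Subtracting $f(0;z)$, we may assume that $|f|\le1$ on $\mathcal X$. Let $\mathcal X_I$ be the set of points of $\mathcal X$ supported on $I$.

> **Algorithm 1 (support selection).**
> 1. Sample a $k$-set $I\subset[d]$ with probability proportional to $\exp(-\frac{n\varepsilon}8\min_{\mathcal X_I}\hat F)$.
> 2. Output $\hat x\in\mathcal X_I$ with density proportional to $\exp(-\frac{n\varepsilon}8\hat F)$.

The second algorithm has an integer parameter $s\in[d]$. Let $\mathrm{top}_s(g)$ keep the $s$ entries of $g$ of largest magnitude and zero the rest.

> **Algorithm 2 (truncated noisy mirror descent).**
> 1. Set $\mathcal C=\{x\in\mathcal X:\|x\|_1\le k^{1/q}\}$, $T=n^2$ and $\sigma=8s^{1/2-1/q}\sqrt{T\log(1/\delta)}/(n\varepsilon)$.
> 2. Run $T$ steps of mirror descent on $\mathcal C$ with $g_t=\frac1n\sum_i\mathrm{top}_s(\nabla f(x_t;z_i))+\mathcal N(0,\sigma^2I_d)$.
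> 3. Output the average iterate $\hat x$.

**Theorem 3.** *Algorithm 1 is $(\varepsilon,0)$-DP, and Algorithm 2 is $(\varepsilon,\delta)$-DP for $\delta>0$. For every $k$-sparse $x\in\mathcal X$, they have $\mathbb E\hat F(\hat x)-\hat F(x)\le O(\Delta_1)$ and $O(\Delta_2)$ respectively, where*
$$\Delta_1=\frac{k\log(ed/k)}{n\varepsilon},\qquad \Delta_2=\Big(\frac ks\Big)^{1/q}\left(\mathbf 1\{s<d\}+\frac{\sqrt{s\log(1/\delta)}\,\log d}{n\varepsilon}\right).$$

*Proof.* Both scores in Algorithm 1 have sensitivity $2/n$. Apply Lemma 3 twice with parameter $\varepsilon/2$, and use $\log\binom dk\le k\log(ed/k)$.

For Algorithm 2, the bound $\|g\|_q\le1$ implies
$$\|\mathrm{top}_s(g)\|_2\le s^{1/2-1/q},\qquad\|g-\mathrm{top}_s(g)\|_\infty\le s^{-1/q}\mathbf 1\{s<d\}.$$
The first inequality gives privacy by composition of Gaussian mechanisms [BS16]. Hölder's inequality gives $x\in\mathcal C$. By convexity and the second inequality,
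$$\mathbb E\hat F(\hat x)-\hat F(x)\le\mathbb E\,\frac1T\sum_t\langle g_t,x_t-x\rangle+2(k/s)^{1/q}\mathbf 1\{s<d\}.$$
Now apply Lemma 2 with $D=k^{1/q}$ and $M^2=O(1+\sigma^2\log d)$. ∎

Algorithm 1 enumerates all supports. We use it only to establish the statistical rate.

### 3.2 Private Algorithms for SCO

Following Carmon, Livni and Yehudayoff [CLY24], we make each loss nonnegative by subtracting an affine function. The usual generalization argument for private algorithms then loses only a constant factor.

**Lemma 4.** *Let $x^\star$ minimize $F$ over $\mathcal X$. If an $(\varepsilon,\delta)$-DP algorithm with outputs in $\mathcal X$ has $\mathbb E[\hat F(\hat x)-\hat F(x^\star)]\le\Delta$ with $\Delta\ge0$, then*
$$\mathbb EF(\hat x)-F(x^\star)=O\big(\Delta+\sqrt{\log(d)/n}\big).$$

*Proof.* With $g_z$ as in Lemma 1, put
$$\phi(x;z)=f(x;z)-f(x^\star;z)-\langle g_z-\bar g,x-x^\star\rangle.$$
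Then $0\le\phi\le6$ on $\mathcal X$, and $\mathbb E_z\phi(x;z)=F(x)-F(x^\star)$. Replace $z_i$ by an independent copy, apply (1), and average over $i$. This gives
$$\mathbb EF(\hat x)-F(x^\star)\le\frac{e^\varepsilon}n\sum_i\mathbb E\,\phi(\hat x;z_i)+6\delta\le e\Delta+2e\,\mathbb E\Big\|\frac1n\sum_ig_{z_i}-\bar g\Big\|_q+6\delta.$$
The expected norm is $O(\sqrt{\min\{q,\log d\}/n})$ by Nemirovski's inequality [DGVW10]. ∎

Algorithm 1 and Lemma 4 give the upper bound in Theorem 1 and the term $k/(n\varepsilon)$ in Theorem 2. Algorithm 2 with $s=d$ gives the third term of $\Pi$. The fourth term matters only if $n\varepsilon\ge\sqrt k$, and then $s=\min\{d,\lceil(n\varepsilon)^2\rceil\}$ attains it.

## 4 Implications for Approximately Sparse Minimizers

A common relaxation of sparsity is membership in $B_\nu=\{x:\sum_i|x_i|^\nu\le1\}$ for some $\nu<1$.

**Theorem 4.** *Let $p=1$, fix $\nu\in(1/2,1)$, and assume $1\le n\varepsilon/\log d\le d^{1/3}$. If the promise is that $F$ has a minimizer in $B_\nu$, the minimax excess loss is*
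$$\Theta_\nu\left(\sqrt{\frac{\log d}n}+\Big(\frac{\log d}{n\varepsilon}\Big)^{1/\nu-1}\right).$$

In particular, the privacy term matches the smooth rate of [AFKT21] exactly at $\nu=3/5$.

*Proof.* Let $K=n\varepsilon/\log d$. For the lower bound, take the losses of Theorem 5(a) below with $k=\lfloor K\rfloor$. They force a constant loss, even for outputs outside $\mathcal X$. Replace $f(x;z)$ by $af(x/a;z)$ with $a=k^{1-1/\nu}$. The minimizer now lies in $B_\nu$ by Hölder's inequality, and the lower bound becomes $\Omega(K^{1-1/\nu})$. The term $\sqrt{\log(d)/n}$ is needed already for $1$-sparse minimizers (Section 5).

For the upper bound we use chaining, which was applied to private query release in [BBNS19]. Keep the $m$ largest entries of $x\in B_\nu$ and round them to multiples of $m^{-1/\nu}$. This moves $x$ by at most $2m^{1-1/\nu}$ in $\ell_1$. Taking common refinements over $m=1,2,4,\dots$ up to $K$ gives nested partitions of $B_\nu$. Level $m$ has $d^{O(m)}$ cells of diameter $O(m^{1-1/\nu})$.

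Starting from $B_\nu$, descend through these partitions with the exponential mechanism. Give a child $Q$ of the current cell the score $\inf_Q\hat F-\hat F(x_0)$, where $x_0$ is a fixed point of the current cell. The sensitivity at level $m$ is $O(m^{1-1/\nu}/n)$. Use the budget $\varepsilon_m=c_\nu\varepsilon(m/K)^{1-1/(2\nu)}$, with $c_\nu$ chosen so that the budgets sum to at most $\varepsilon$. By Lemma 3, the infimum of $\hat F$ over the current cell grows in expectation by a total of
$$\sum_mO\Big(\frac{m^{2-1/\nu}\log d}{n\varepsilon_m}\Big)=O_\nu(K^{1-1/\nu}).$$
The last cell has diameter $O(K^{1-1/\nu})$. Output any of its points and apply Lemma 4. ∎

## 5 Lower Bounds

We prove the lower bounds for an easier problem. Let $\mathfrak L=\inf_{\mathcal A}\sup_P\mathbb EF(\mathcal A(S))$, where the private algorithm may output any point of $\mathbb R^d$. The distribution $P$ must be supported on nonnegative losses that all vanish at one $k$-sparse point of $\mathcal X$. Then $\mathfrak R\ge\mathfrak L$, and $\mathfrak L$ is nondecreasing in $k$ and $d$.

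**Theorem 5.**

*(a) For $p=1$, we have $\mathfrak L=\Omega\big(\min\{1,\ k\log(1+\sqrt d/k)/(n\varepsilon)\}\big)$.*

*(b) For $1\le p\le2$, we have $\mathfrak L=\Omega\big(\Pi/\log^6(2d/k)\big)$.*

The remaining terms in Theorems 1 and 2 are classical non-private bounds for linear losses (see [Duc18]). Over the $\ell_1$-ball, these give $\Omega(\min\{1,\sqrt{\log(d)/n}\})$. Losses depending on a single coordinate give $\Omega(1/\sqrt n)$ for every $p$. In both cases there is a $1$-sparse minimizer. So Theorem 5 completes the proofs of Theorems 1 and 2.

### 5.1 Tracing Rarely Rejected Items

Consider the following experiment, with parameters $M$, $\lambda>0$ and $\rho\in[0,1]$. Each item $u\in[M]$ receives an independent exponential variable $t_u$ of rate $\lambda$ and a *rejection probability*
$$r_u=\tfrac12(1-t_u)_+^2.\tag{2}$$
Note that $r_u=0$ with probability $e^{-\lambda}$. Given $t$, we draw $n$ independent records. A record is blank with probability $1-\rho$. Otherwise it is a vector $b\in\{0,1\}^M$ with independent entries $b_u\sim\mathrm{Bernoulli}(r_u)$.

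The next lemma limits the weight that a private algorithm can put on rarely rejected items.

**Lemma 5.** *Suppose an $(\varepsilon,\delta)$-DP algorithm maps the records to $w\in\mathbb R_+^M$ with $\|w\|_1\le1$ and $\|w\|_2\le\omega\le1$. Then*
$$\mathbb E\|w\|_1\le\Big(8+\frac{16}\lambda\Big)\mathbb E\langle r,w\rangle+\frac{6\rho(n\varepsilon\omega+1)}\lambda.$$

*Proof.* Let $g_u(t)=\mathbb E[w_u\mid t]$. It is a polynomial in $r$, so it is continuously differentiable in $t$ with bounded derivatives. Put $\tau(a)=\min\{a,1/2\}$. Since $\tau(0)=0$, integration by parts against the exponential density gives
$$\lambda\,\mathbb E[\tau(t_u)g_u]=\mathbb E[\mathbf 1\{t_u<1/2\}g_u]+\mathbb E[\tau(t_u)\partial_ug_u].$$
Define
$$W=\mathbb E\|w\|_1,\qquad W_0=\mathbb E\sum_uw_u\mathbf 1\{t_u<1/2\},\qquad\Gamma=\sum_u\mathbb E[\tau(t_u)\partial_ug_u].$$
Summing the identity over $u$ yields $\frac\lambda2(W-W_0)\le W_0+\Gamma$. Also $W_0\le8\,\mathbb E\langle r,w\rangle$, because $r_u\ge1/8$ when $t_u<1/2$. It therefore suffices to prove $\Gamma\le3\rho(n\varepsilon\omega+1)$. We do so conditionally on $t$.

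For a non-blank record $b$ and $t_u<1$, define the weighted score
$$\xi_u(b)=-\tau(t_u)(1-t_u)\frac{b_u-r_u}{r_u(1-r_u)}.$$
Set $\xi_u=0$ if $t_u\ge1$ or the record is blank. Differentiating the likelihood of the records $b^1,\dots,b^n$ gives
$$\sum_u\tau(t_u)\partial_ug_u=\sum_{i=1}^n\mathbb E\big[\langle w,\xi(b^i)\rangle\mid t\big].$$
For a non-blank record, the $\xi_u$ are independent with mean zero. They satisfy $\xi_u\le1$ and $\mathbb E\xi_u^2\le2\tau(t_u)^2/(1-r_u)\le1$.

Condition on record $i$ being non-blank. Let $w'$ be the output when this record is replaced by a blank, and put $Z=\langle w,\xi(b^i)\rangle$ and $Z'=\langle w',\xi(b^i)\rangle$. Both are at most $1$. Since $w'$ is independent of $b^i$, we have $\mathbb EZ'=0$ and $\mathbb EZ'^2\le\omega^2$. Hence $\mathbb EZ'_+=\mathbb EZ'_-\le\omega/2$.

Apply (1) for each value of the records, first to the positive part and then to the negative part truncated at $n$:
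$$\mathbb EZ_+\le e^\varepsilon\,\mathbb EZ'_++\delta,$$
$$\mathbb EZ_-\ge e^{-\varepsilon}\,\mathbb E\min\{Z'_-,n\}-n\delta\ge e^{-\varepsilon}\,\mathbb EZ'_--\frac{\omega^2}n-n\delta.$$
The last step uses $(a-n)_+\le a^2/n$. As $\delta\le1/n^2$, we obtain
$$\mathbb EZ\le\omega\sinh\varepsilon+3/n\le2\varepsilon\omega+3/n.$$
Multiplying by $\rho$ and summing over $i$ proves the bound on $\Gamma$. ∎

### 5.2 A Multi-Scale Construction

Both parts of Theorem 5 follow from one proposition. We have not optimized its constants.

**Proposition 6.** *Let $J\ge1$, and let $k=s_0\le s_1\le\dots\le s_J$ be integers. Set $s_{J+1}=d$ and $\gamma_j=(k/s_j)^{1/q}$. Assume*
$$R:=\log\frac d{10^5J^2s_J}\ \ge\ 10^5\max\{1,J^2/k\}.$$
*Then $\mathfrak L\ge\alpha/(64J)$, where*
$$\alpha=\frac{10^{-5}}{J^3}\min\left\{\gamma_{J+1},\ \ \frac{\gamma_{J+1}\sqrt{s_J}\,R}{n\varepsilon},\ \ \min_{1\le j\le J}\frac{\gamma_j\sqrt{ks_{j-1}}\,R}{n\varepsilon}\right\}.$$

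The proof uses the parameters
$$\theta=\frac1{64J},\qquad H=\frac{\theta kR}4,\qquad N=\lfloor e^H\rfloor,$$
$$\Lambda=\frac H{4J}=\frac{kR}{1024J^2},\qquad\lambda=\frac H{4k}=\frac R{1024J}.$$
The assumption on $R$ gives $\Lambda\ge90$ and $\lambda\ge2/J$. The candidates come from the next lemma, which is proved in Appendix A.

**Lemma 7.** *There are $k$-sets $U_1,\dots,U_N\subset[d]$ with the following properties.*

*(i) For every $A\subset[d]$ with $|A|\le s_J$, there are pairwise disjoint sets $O_u(A)\subset A\cap U_u$ such that $|(A\cap U_u)\setminus O_u(A)|\le\theta k$ for all $u\in[N]$.*

*(ii) Mark each coordinate with probability $e^{-\lambda}$ and each $u\in[N]$ with probability $e^{-J\Lambda}$, all independently. With probability at least $1-1/(128J)$, there is a marked $u$ such that all coordinates in $U_u$ are marked.*

*Proof of Proposition 6.* Fix these sets, and a choice of the sets $O_u(A)$ for each $A$.

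**The losses.** Write $y=k^{-1/q}x$. For $j\le J$ and $b\in\{0,1\}^N$, let
$$h_j(y;b)=\max_{B\subset[d],\,|B|\le s_j}\Big\{y(B)-\max_{u:\,b_u=0}\frac{|B\cap U_u|}k\Big\},$$
where an empty maximum is $0$. For $b\in\{0,1\}^d$, let
$$h_{J+1}(y;b)=\Big(1-\sum_iy_i\Big)_++\sum_ib_i(y_i)_+.$$
All these functions are convex. They are nonnegative, since $B=\emptyset$ is allowed. The subgradients of $h_j$ have $\ell_q$-norm at most $s_j^{1/q}$ for every $j\le J+1$. Hence $x\mapsto\gamma_jh_j(k^{-1/q}x;b)$ is $1$-Lipschitz in $\|\cdot\|_p$.

**The distribution.** Draw independent vectors of rejection probabilities according to (2). For $j\le J$, the vector $r^j$ is indexed by $[N]$ and uses rate $\Lambda$. The vector $r^{J+1}$ is indexed by $[d]$ and uses rate $\lambda$.

Given these vectors, a sample has *type* $j\in[J+1]$ with probability
$$\rho_j=\alpha/\gamma_j\le10^{-5}/J^3.$$
Its loss is then $\gamma_jh_j(y;b)$, where $b$ has independent Bernoulli entries with means $r^j$. With the remaining probability the loss is zero. Thus
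$$F(x)=\alpha\sum_{j=1}^{J+1}\mathbb E_b\,h_j(y;b).$$

Let $\mathcal E$ be the event that some $u$ has $r_u^j=0$ for all $j\le J$ and $r_i^{J+1}=0$ for all $i\in U_u$. By Lemma 7(ii), $\Pr[\mathcal E^c]\le1/(128J)$. On $\mathcal E$, every loss in the support of the distribution vanishes at $y=\mathbf 1_{U_u}/k$. This corresponds to the $k$-sparse point $x=k^{-1/p}\mathbf 1_{U_u}\in\mathcal X$. So on $\mathcal E$ the distribution is admissible for $\mathfrak L$.

**Decoding the output.** Let $\hat x$ be the output of a private algorithm. Put $y=k^{-1/q}\hat x$ and $v=y_+/\max\{1,\|y_+\|_1\}$. Partition $[d]$ into
$$A_1=\{i:v_i>1/s_1\},\qquad A_j=\{i:1/s_j<v_i\le1/s_{j-1}\}\ \ (2\le j\le J),\qquad A_{J+1}=\{i:v_i\le1/s_J\}.$$
Then $|A_j|\le s_j$. Define
$$w_u^j=v(O_u(A_j))\quad(j\le J),\qquad w_i^{J+1}=v_i\mathbf 1\{i\in A_{J+1}\}.$$
By disjointness, $\|w^j\|_1\le v(A_j)\le1$. The entries of $w^j$ are at most $k/s_{j-1}$ for $j\le J$, and at most $1/s_J$ for $j=J+1$. Therefore $\|w^j\|_2\le\omega_j$, where
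$$\omega_j=\sqrt{k/s_{j-1}}\quad(j\le J),\qquad\omega_{J+1}=1/\sqrt{s_J}.$$
We will bound from both sides the quantity $G=\sum_{j\le J}G_j+JG_{J+1}$, where
$$G_j=v(A_j)-\|w^j\|_1+\langle r^j,w^j\rangle\quad(j\le J),\qquad G_{J+1}=1-\|v\|_1+\langle r^{J+1},w^{J+1}\rangle.$$
Each $G_j$ lies in $[0,1]$, so $G\le2J$.

**Small loss makes $G$ small.** For $j\le J$, evaluate the maximum in $h_j$ at
$$B=A_j\setminus\bigcup_{u:\,b_u=0}O_u(A_j).$$
By Lemma 7(i), $|B\cap U_u|\le\theta k$ whenever $b_u=0$. Since $y_i\ge v_i$ on $A_j$,
$$h_j(y;b)\ge v(A_j)-\sum_u(1-b_u)w_u^j-\theta.$$
Averaging over a fresh $b$ gives $\mathbb E_bh_j(y;b)\ge G_j-\theta$.

Also $(1-\sum_iy_i)_+\ge1-\|v\|_1$, so $\mathbb E_bh_{J+1}(y;b)\ge G_{J+1}$. As all $h_j$ are nonnegative and $J\theta=1/64$,
$$G\le\frac{J\,F(\hat x)}\alpha+\frac1{64}.\tag{3}$$

**Privacy makes $G$ large.** Fix $j$ and condition on all $r^{j'}$ with $j'\ne j$. Given records from the experiment of Section 5.1, turn each non-blank record into its loss of type $j$. Replace each blank by an independent sample conditioned not to have type $j$. This produces a dataset with the correct law. Each record is processed separately, so running the algorithm and computing $w^j$ is $(\varepsilon,\delta)$-DP in the records. Hence Lemma 5 applies.

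For $j\le J$, the choice of $\alpha$ gives
$$\rho_jn\varepsilon\omega_j\le10^{-5}kR/J^3\le0.011\,\Lambda/J.$$
The additive term in Lemma 5 is then at most $1/(8J)$, and $8+16/\Lambda\le16$. Adding $\mathbb E[v(A_j)-\|w^j\|_1]\ge0$ to both sides, we obtain
$$\mathbb E\,v(A_j)\le16\,\mathbb EG_j+\frac1{8J}.$$
For $j=J+1$ we have $\rho_jn\varepsilon\omega_j\le0.011\,\lambda$ and $\rho_j\le10^{-5}\lambda$. The additive term is at most $1/8$, and $8+16/\lambda\le16J$. Thus
$$\mathbb E\big[1-\|v\|_1+v(A_{J+1})\big]\le16J\,\mathbb EG_{J+1}+\frac18.$$
The left sides of these $J+1$ inequalities sum to $1$. Hence $1\le16\,\mathbb EG+1/4$, that is, $\mathbb EG\ge3/64$.

Finally, $\mathbb E[G\mathbf 1_{\mathcal E}]\ge3/64-2J/(128J)=2/64$. By (3), $\mathbb E[F(\hat x)\mathbf 1_{\mathcal E}]\ge\alpha/(64J)$. Some choice of the rejection probabilities in $\mathcal E$ therefore has $\mathbb EF(\hat x)\ge\alpha/(64J)$. ∎

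### 5.3 Lower Bounds in $\ell_1$ and $\ell_p$ Geometry

*Proof of Theorem 5.* For boundary cases we use the standard bound
$$\mathfrak L=\Omega(\min\{1,1/(n\varepsilon)\}).\tag{4}$$
To see it, take an unknown sign $\zeta$. Let the loss be $|x_1-\zeta|$ with probability $\rho=\frac1{10}\min\{1,1/(n\varepsilon)\}$, and zero otherwise. With probability at least $1/2$, the number $m$ of nonzero losses is at most $2n\rho$, so that $m\varepsilon\le1/5$ and $m\delta\le1/5$. By group privacy, the algorithm then gets the sign wrong with constant probability for some $\zeta$. A wrong sign costs at least $\rho$.

(a) Let $k'=\min\{k,\lfloor c_0\sqrt d\rfloor\}$ for a small absolute constant $c_0$. If $k'=0$, then $d=O(1)$ and (4) suffices. Otherwise, apply Proposition 6 with sparsity $k'$, $J=1$ and $s_1=k'^2$. For $c_0$ small enough,
$$R\ge\max\{10^5,\ \log(1+\sqrt d/k')\}.$$
All $\gamma_j$ equal $1$, so $\mathfrak L=\Omega(\min\{1,k'R/(n\varepsilon)\})$. If $k'=k$, this is the claim. If $k'<k$, then $k'=\Omega(\sqrt d)$, and the claim follows from $k\log(1+\sqrt d/k)\le\sqrt d$.

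(b) Let $s$ be the point of $[k,d]$ closest to $(n\varepsilon)^2$, and put
$$\Psi=\min\Big\{\frac k{n\varepsilon},\ \Big(\frac ks\Big)^{1/q},\ \Big(\frac ks\Big)^{1/q}\frac{\sqrt s}{n\varepsilon}\Big\}.$$
Checking the three cases $(n\varepsilon)^2\le k$, $k<(n\varepsilon)^2<d$ and $(n\varepsilon)^2\ge d$ shows that $\Psi\ge\Pi$. Set
$$J=\lfloor\log_2(s/k)\rfloor+1,\qquad Q=\lceil10^5e^{10^5}\rceil J^2,\qquad k'=\lfloor k/(2Q)\rfloor.$$
If $k'<J^2$, then $k=O(J^4)$, and (4) gives $\mathfrak L=\Omega(\Psi/J^4)$.

Otherwise, apply Proposition 6 with sparsity $k'$, scales $s_j=2^jk'$ for $j\le J$, and dimension $d'=Qs_J$. Since $2^J\le2s/k$, we have $d'\le s\le d$. The hypothesis holds because $R\ge10^5$ and $k'\ge J^2$. Using $q\ge2$, we have for $j\le J$
$$\gamma_j\sqrt{k's_{j-1}}=2^{(j-1)/2-j/q}k'\ge\frac{k'}{\sqrt2}.$$
Moreover,
$$k'\ge\frac k{4Q},\qquad s_J\ge\frac s{4Q},\qquad\gamma_{J+1}\ge\frac{(k/s)^{1/q}}{\sqrt{2Q}}.$$
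Hence $\alpha=\Omega(\Psi/(J^3Q))$ and $\mathfrak L=\Omega(\Psi/J^6)$. Since $J=O(\log(2d/k))$, this proves (b). ∎

The hard instances may also have dense minimizers, but this is inessential. Mixing in the loss $\|x-x^\star\|_p$ with a tiny probability makes the sparse minimizer $x^\star$ unique. For a fixed algorithm with outputs in $\mathcal X$, this changes the expected loss arbitrarily little.

The construction does use non-smooth losses. We do not determine the optimal dependence on $k$ for losses that are $O(1)$-smooth in $\ell_1$.

## Appendix A. Proof of Lemma 7

Choose the $U_u$ independently and uniformly among the $k$-subsets of $[d]$. We show that (i) holds with probability at least $1/2$ and (ii) with probability at least $3/4$. Some family then has both properties.

**Expansion.** Let $L=\lceil2s_J/(\theta k)\rceil$, so that $kL\le3s_J/\theta\le d$. For a subfamily of $\ell\le L$ sets, let $m_i$ be the number of them that contain coordinate $i$. We claim that with probability at least $1/2$, every such subfamily satisfies
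$$\sum_i(m_i-1)_+\le\theta k\ell/2.\tag{5}$$

Reveal the $k\ell$ elements of a fixed subfamily one at a time. The left side of (5) counts the elements that repeat an earlier one. Given the past, each element repeats with probability at most $k(\ell-1)/(d-k)\le kL/d$. With $t=\lceil\theta k\ell/2\rceil$, the probability that (5) fails is therefore at most
$$\binom{k\ell}t\Big(\frac{kL}d\Big)^t\le\Big(\frac{6es_J}{\theta^2d}\Big)^t\le e^{-Rt}\le e^{-2H\ell}.$$
Here we used $6e/\theta^2\le10^5J^2$. A union bound gives total failure probability at most $\sum_{\ell\ge1}N^\ell e^{-2H\ell}\le1/2$.

**Property (i).** Assume (5), and let $|A|\le s_J$. Call $u$ *heavy* if $|A\cap U_u|>\theta k$. For all other $u$, set $O_u(A)=\emptyset$.

There are fewer than $L$ heavy sets. Indeed, $L$ of them would give
$$\theta kL<\sum_{i\in A}m_i\le|A|+\theta kL/2,$$
which contradicts $|A|\le s_J\le\theta kL/2$.

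Every subfamily of $\ell$ heavy sets satisfies
$$\sum_{i:\,m_i\ge2}m_i\le2\sum_i(m_i-1)_+\le\theta k\ell.$$
So one of its members $U_u$ shares at most $\theta k$ coordinates with the others. Let $O_u(A)$ consist of the unshared coordinates of $U_u$ that lie in $A$. Starting from all heavy sets, remove such a member and repeat. Each $O_u(A)$ is disjoint from all sets removed later, so the sets $O_u(A)$ are pairwise disjoint. This proves (i).

**Property (ii).** Let $a=e^{-\lambda}$, and let $D\sim\mathrm{Binomial}(d,a)$ be the number of marked coordinates. From $2/J\le\lambda\le R$ we get $da\ge10^5J^2k$ and $1-a\ge1/(2J)$. By Chebyshev's inequality, except with probability $4/(da(1-a))\le10^{-4}/J$,
$$D\ge da^2+\tfrac12da(1-a)\ge da^2+k(1-a^2).$$

Condition on such a set of marked coordinates. A uniform $k$-set lies inside it with probability at least
$$\Big(\frac{D-k}{d-k}\Big)^k\ge a^{2k}=e^{-H/2}.$$
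Each $u$ is marked with probability $e^{-H/4}$. So the indices $u$ satisfy the requirement in (ii) independently, each with probability at least $e^{-3H/4}$. All of them fail with probability at most
$$\exp(-Ne^{-3H/4})\le2e^{-H/4}\le2e^{-90J}\le10^{-4}/J.$$

The total failure probability, over both the sets and the marks, is at most $1/(512J)$. By Markov's inequality, with probability at least $3/4$ over the sets, the failure probability over the marks is at most $1/(128J)$. ∎
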